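\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{algo}[thm]{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\GP}{\mathsf{GP}^2}
\newcommand{\GPp}{\mathsf{GP}^2_{\%}}
\newcommand{\GC}{\mathsf{GC}^2}
\newcommand{\Ck}{\mathsf{C}^k}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\Linf}{\mathsf{L}^{\omega}_{\infty\omega}}
\newcommand{\EXP}{\mathsf{EXP}}

\begin{document}

\title[First-order definability with local Presburger constraints]
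{On first-order definability in two-variable guarded logic with local Presburger constraints over finite structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Presburger quantifiers allow a two-variable guarded formula to compare the numbers of neighbours of different kinds. We ask when a sentence really needs this arithmetic. For sentences without constant symbols, given as Boolean combinations of universally quantified local formulas, we show that it is $\EXP$-complete to decide whether there is a first-order sentence equivalent over finite structures. For these sentences, definability in first-order logic, in monadic second-order logic, in finite-variable infinitary logic and in the two-variable guarded fragment with counting all coincide. Both results also hold with global constraints on proportions. A single constant symbol destroys the collapse: for every $k$, some first-order property of finite structures becomes expressible that cannot be defined with $k$ variables and counting quantifiers. The same is true of graph neural networks with sum aggregation, sum readout and truncated ReLU.
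\end{abstract}

\maketitle

\section{Introduction}

This paper is about the expressive power of $\GP$, the two-variable guarded fragment with local Presburger quantifiers~\cite{BOPT21}. Its satisfiability problem is $\EXP$-complete, as shown by Lu and Tan~\cite{LT24} and by Bednarczyk and Fiuk~\cite{BF22}. Benedikt, Lu and Tan~\cite{BLT25} proved the same for finite satisfiability. So the arithmetic does not raise the cost of reasoning, although it takes us outside first-order logic ($\FO$). We ask which $\GP$ sentences stay inside $\FO$ over finite structures.

The answer cannot be read off the individual quantifiers. Consider the sentence ``every element has at least twice as many outgoing edges as incoming edges.'' Its quantifier is not first-order. In a finite structure, however, summing over all elements shows that the sentence just says that there are no edges. If we drop the word ``twice'', it says that every element has equal in-degree and out-degree, which is not first-order.

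Our main result is an effective characterisation. It covers the larger logic $\GPp$, which also has global constraints on proportions, such as ``at least one third of the elements satisfy $\theta(x)$.'' Its sentences are the Boolean combinations of such constraints. There are no constant symbols, and numbers are written in binary. We write $\GC$ for the two-variable guarded fragment with counting, $\MSO$ for monadic second-order logic and $\Linf$ for finite-variable infinitary logic, which contains least fixed-point logic.

\begin{thm}\label{thm:main}
Over finite structures, a $\GPp$ sentence that is definable in one of $\GC$, $\FO$, $\MSO$ and $\Linf$ is definable in all of them, and an equivalent $\GC$ sentence can then be computed. Deciding whether this is the case is $\EXP$-complete. The lower bound holds already for $\GP$.
\end{thm}

The definable sentences turn out to be those that cannot tell $k$ copies of a part of a structure from $k+1$ copies, for some $k$. The main work is to show that if some $k$ has this property, then so does an explicit $k$ with polynomially many bits. Definability then reduces to one finite satisfiability test.

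It is natural to expect that with constant symbols the first-order sentences are still those of a two-variable logic with counting. This is false, and no other number of variables suffices. Let $\Ck$ be first-order logic with $k$ variables and counting quantifiers.

\begin{thm}\label{thm:constant}
For every $k$ there is a $\GP$ sentence $\Phi$, over a unary predicate $C$ and a binary predicate $R$, such that the class of finite models of $\Phi$ in which $C$ has exactly one element is definable in $\FO$, but not in $\Ck$.
\end{thm}

Both theorems apply to graph neural networks (GNNs). Barcel\'o et al.~\cite{BKM20} showed that every $\mathsf{C}^2$ classifier is computed by a network with sum aggregation, sum readout and truncated ReLU. They asked whether networks with readout compute any other first-order classifiers. Hauke and Wa{\l}\k{e}ga~\cite{HW25} showed that more general networks do; see also Funk and Kojelis~\cite{FK26}. We show that the networks used by Barcel\'o et al.\ already compute first-order classifiers outside any given $\Ck$. We are not aware of an earlier example with truncated ReLU, even for $k=2$. In contrast, if the weights are rational and the only readout is a final threshold on the mean of the features, then first-order definability is decidable and two variables suffice.

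\subsection*{Other related work}
Effective characterisations of $\FO$ go back to Sch\"utzenberger's theorem for words~\cite{Sch65}. Benedikt and Segoufin~\cite{BS09} gave one for regular tree languages and $\FO$ with the child relation. Ginsburg and Spanier~\cite{GS66} showed how to decide whether a semilinear set can be described by thresholds and congruences. Kuijer et al.~\cite{KTWZ25} study when ordinary counting quantifiers can be removed from two-variable formulas.

Characterisations by bisimulation identify first-order fragments, but do not decide membership. The closest to ours are due to Otto~\cite{Ott04,Ott19} and, for description logics with Presburger constraints, to Baader and De Bortoli~\cite{BD19}. Ahvonen et al.~\cite{AHKL24} obtain collapses relative to $\MSO$ for vertex properties computed by GNNs. We compare the methods in Section~\ref{sec:comparison}.

Global constraints on proportions appear in the work of Baader and Ecke~\cite{BE17}. Finite satisfiability for $\GP$ with arbitrary global cardinality constraints was recently shown decidable by Benedikt et al.~\cite{BLPT26}. Their proof detaches periods of a linear set from one element and attaches them to another. We use this idea in Lemma~\ref{lem:edit}.

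\subsection*{Organisation}
Section~\ref{sec:arith} contains the one fact about linear constraints that we need, and Section~\ref{sec:logic} defines the logics. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:constant} in Section~\ref{sec:constant}. Section~\ref{sec:gnn} gives the consequences for GNNs, and Section~\ref{sec:end} lists what remains open.

\section{Presburger arithmetic}\label{sec:arith}

We write $\N=\{0,1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$. A \emph{linear constraint} in finitely many variables $(z_w)_{w\in N}$ has the form $\sum_w\lambda_wz_w\circledast\delta$. The \emph{coefficients} $\lambda_w$ and the \emph{constant} $\delta$ are integers, and $\circledast$ is one of $=,\neq,\leq,\geq,<,>,\equiv_p,\not\equiv_p$, where the \emph{modulus} $p$ is positive. The negation of a linear constraint is again a linear constraint. Solutions are taken in $\N$, and vectors are compared coordinatewise.

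\begin{thm}[Pottier~\cite{Pot91}]\label{thm:pottier}
Let $E$ be an integer matrix with $r$ rows, such that the absolute values in each row sum to at most $s$. Then the entries of every minimal non-zero solution of $Ez=0$ sum to at most $(1+s)^r$.
\end{thm}

\begin{cor}\label{cor:period}
Consider $r\geq1$ linear constraints in the variables $(z_w)_{w\in N}$. Suppose that their coefficients and moduli have absolute value at most $M\geq 1$, that their constants have absolute value less than $3M$, and that the all-one vector is a solution. Then there is a set $N_0\subseteq N$ with $|N_0|\leq(3M)^{r(r+1)}$ such that, for every $j\in\N$, the vector that is $1$ on $N_0$ and $j$ outside $N_0$ is a solution.
\end{cor}

\begin{proof}
First strengthen each constraint, keeping the all-one vector as a solution. A constraint without a modulus becomes one of ``$=\delta$'', ``$\geq\delta+1$'' and ``$\leq\delta-1$''. A constraint with modulus $p$ becomes ``$\equiv_p\delta'$'' with $0\leq\delta'<p$. Turn these into equations, using one slack variable for an inequality and two, with coefficients $p$ and $-p$, for a congruence.

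Group the variables $z_w$ by their column of coefficients, and replace each group by one variable for its sum. There are at most $(2M+1)^r$ groups. We obtain a system $Ez=b$ in which the absolute values in each row of $(E\mid-b)$ sum to at most $M(2M+1)^r+5M<(3M)^{r+1}$.

Let $z$ be a solution that comes from the all-one vector, and let $z'\leq z$ be a minimal solution. Then $(z',1)$ is a minimal non-zero solution of the homogeneous system with matrix $(E\mid-b)$. By Theorem~\ref{thm:pottier}, the entries of $z'$ sum to at most $(3M)^{r(r+1)}$. Moreover, $z'+j(z-z')$ is a solution for every $j\in\N$. So it suffices to put into $N_0$ as many members of each group as $z'$ specifies.
\end{proof}

\section{Two-variable guarded logic with Presburger quantifiers}\label{sec:logic}

Vocabularies are finite and consist of unary and binary predicates. Structures are finite and non-empty. Equivalence and definability always refer to such structures.

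\subsection*{Local formulas}
The \emph{local formulas} $\theta(x)$ are the Boolean combinations of atoms $U(x)$, atoms $R(x,x)$ and \emph{local Presburger (LP) quantifiers}
\[
\cP(x)\ :=\ \sum_i\lambda_i\cdot\#_y^{r_i}[\varphi_i(x,y)]\ \circledast\ \delta .
\]
Here each guard $r_i$ is an atom $R(x,y)$ or $R(y,x)$. Each $\varphi_i$ is a Boolean combination of atoms in $x$ and $y$, including $x=y$, and of local formulas $\theta(x)$ and $\theta(y)$. The term $\#_y^{r_i}[\varphi_i]$ denotes the number of $y$ that satisfy $r_i\wedge\varphi_i$. The \emph{depth} of a formula is its nesting depth of LP quantifiers. A \emph{counting formula with thresholds at most $k$} is a local formula in which every LP quantifier has the form $\#_y^r[\varphi]\geq j$ with $j\leq k$.

\subsection*{Sentences}
Let $\#_x[\theta]$ denote the number of elements that satisfy the local formula $\theta$. A \emph{proportion constraint} has the form
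\[
\sum_i\lambda_i\cdot\#_x[\theta_i(x)]\ \geq\ 0
\]
with integers $\lambda_i$. A $\GPp$ sentence is a Boolean combination of proportion constraints. Note that $\forall x\,\theta$ is the proportion constraint $-\#_x[\neg\theta]\geq0$. A $\GP$ sentence is a Boolean combination of sentences $\forall x\,\theta$. It is a $\GC$ sentence if every $\theta$ is a counting formula.

This syntax includes the normal form of~\cite{LT24}. It does not nest sentences inside quantifiers. Nested sentences can be pulled out by a case distinction on their truth values, so only our quantitative bounds depend on this convention.

We use the following result as a black box.

\begin{thm}[{\cite[Theorem~9]{BLT25}}]\label{thm:blt}
Finite satisfiability for $\GP$, with numbers in binary, is in $\EXP$.\footnote{The extension to congruences is treated in the appendix of~\cite{BLT25}.}
\end{thm}

\begin{lem}\label{lem:sat}
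Finite satisfiability for $\GPp$ is in $\EXP$.
\end{lem}

\begin{proof}
Try every way of declaring the left-hand side of each proportion constraint to be negative, zero or positive. For each choice that makes the sentence true, we must decide whether some structure satisfies these sign conditions.

Take a new unary predicate, whose elements we call hubs, and a new binary predicate $S$. A $\GP$ sentence of polynomial size can say the following. Hubs lie in no old relation, and $S$ leads only from hubs to non-hubs. Every hub has an $S$-successor, and every non-hub has exactly one $S$-predecessor. Every hub satisfies the sign conditions, with $\#_y^{S(x,y)}[\theta(y)]$ in place of $\#_x[\theta(x)]$.

A structure that satisfies the sign conditions becomes a model of this sentence when we add one hub. Conversely, take a model and sum the conditions over all hubs. This shows that the non-hubs form a structure that satisfies the sign conditions. Now apply Theorem~\ref{thm:blt}.
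\end{proof}

\section{The first-order definability of $\GPp$ sentences}\label{sec:main}

Section~\ref{sec:terms} sets up the terminology and Section~\ref{sec:char} proves the characterisation. The algorithm and its analysis follow in Sections~\ref{sec:algo} and~\ref{sec:complexity}.

We fix a $\GPp$ sentence $\Psi$. Let $\cP_1,\ldots,\cP_\ell$ be all the LP quantifiers in $\Psi$, nested ones included, each written with free variable $x$. Let $d$ be their maximal depth. By adding a trivial conjunct we may assume that $\ell,d\geq1$. For each $\cP_j$, add up the absolute values of its coefficients, its constant and its modulus, if any. Let $M$ be one more than the largest of these sums, and put
\[
K\ :=\ (3M)^{4\ell(\ell+1)} .
\]
The number $K$ has polynomially many bits in the length of $\Psi$.

\subsection{Terminology}\label{sec:terms}

The \emph{unary type} of an element $a$ records which atoms $U(a)$ and $R(a,a)$ hold. The \emph{binary type} of a pair $(a,b)$ with $a\neq b$ records which atoms $R(a,b)$ and $R(b,a)$ hold. If at least one holds, then $a$ and $b$ are \emph{neighbours} and are joined by an \emph{edge}. Walks, distance and girth refer to the undirected graph formed by the edges. We write $\cA+\cB$ for disjoint union and $n\cA$ for the disjoint union of $n$ copies of $\cA$.

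The \emph{profile} of an element consists of its unary type and the set of $j\in[\ell]$ such that $\cP_j$ holds at it. The truth of $\Psi$ depends only on the number of elements of each profile. It does not change when all these numbers are multiplied by the same positive factor.

The \emph{view} of an element $a$ is the rooted tree of non-backtracking walks of length at most $d$ that start at $a$. Its nodes are labelled with unary types and its edges with binary types. We identify isomorphic views. By induction on formulas, the view of an element determines its profile. A \emph{branch} at a node of a tree consists of the edge to one child together with the subtree of that child.

We need the following standard fact. In a multigraph, a loop is a cycle of length $1$ and two parallel edges form a cycle of length $2$.

\begin{lem}\label{lem:cover}
For every $g$, every finite multigraph has an $r$-fold cover of girth greater than $g$, for some $r\geq1$.
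\end{lem}

\begin{proof}
Orient the edges. The free group on the edges is residually finite. So it has a finite quotient $\Gamma$ in which no non-empty reduced word of length at most $g$ is trivial. Take the vertices $(a,\gamma)$ with $\gamma\in\Gamma$, and for each edge $e$ from $a$ to $b$ join $(a,\gamma)$ to $(b,\gamma e)$. A cycle in this cover spells a non-empty reduced word that is trivial in $\Gamma$.
\end{proof}

A cover of a structure inherits the unary and binary types. Each of its elements has the view of the element below it.

For a set $G$ of elements of $\cA$ and $n\geq1$, let $\cA[G,n]$ be obtained from $\cA$ by replacing $G$ with $n$ disjoint copies. Each copy is joined to the elements outside $G$ exactly as $G$ was. There are no edges between different copies.

\begin{defi}\label{def:stable}
Let $k\geq1$. The sentence $\Psi$ is \emph{$k$-stable} if $\cA[G,k]$ and $\cA[G,k+1]$ agree on $\Psi$ for all $\cA$ and $G$. It is \emph{weakly $k$-stable} if this holds whenever at most two elements outside $G$ have a neighbour in $G$.
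\end{defi}

Both properties persist when $k$ is increased, because surplus copies can be regarded as lying outside $G$.

\subsection{The characterisation of the definability of $\Psi$}\label{sec:char}

\begin{thm}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item $\Psi$ is equivalent to a $\GC$ sentence of depth at most $d$ with thresholds at most $K+1$.
\item $\Psi$ is definable in $\FO$.
\item $\Psi$ is definable in $\MSO$.
\item $\Psi$ is definable in $\Linf$.
\item $\Psi$ is weakly $k$-stable for some $k$.
\item $\Psi$ is $(K+1)$-stable.
\end{enumerate}
\end{thm}

The substantial implication is from (5) to (1). Note that (5) puts no bound on $k$, while the bounds in (1) depend on $\Psi$ alone. We prepare it with three lemmas.

Write $\cA\approx\cB$ if $\cA$ and $\cB$ agree on $\Psi$, and so do $\cA+\cC$ and $\cB+\cC$ for every $\cC$. This equivalence relation is compatible with disjoint union. It holds whenever $\cA$ and $\cB$ have the same number of elements of each profile. The first lemma says that for a weakly stable sentence the frequencies of views do not matter.

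\begin{lem}\label{lem:support}
Suppose that $\Psi$ is weakly $k$-stable. If the same views occur in $\cA$ and in $\cB$, then $\cA\approx\cB$.
\end{lem}

\begin{proof}
The same views then occur in $\cA+\cC$ and in $\cB+\cC$. So it suffices to show that $\cA$ and $\cB$ agree on $\Psi$. By symmetry, it suffices to show that $\cA$ and $\cA+\cB$ do.

Let $\mathbf a$ and $\mathbf b$ be the vectors that count the elements with each view in $\cA$ and $\cB$. Choose $n>k|B|$, so that $\mathbf c:=n\mathbf a-k\mathbf b$ is non-negative and non-zero. We claim that some structure $\cC$ has the vector $r\mathbf c$, for some $r\geq1$. We use a coloured configuration model, as in~\cite{BC15}.

For each view $\sigma$ take $2\mathbf c(\sigma)$ vertices. Give each of them the unary type of the root of $\sigma$, and one half-edge for each branch at the root. The \emph{sort} of this half-edge is $(\tau,\eta,\tau')$, where $\eta$ is the binary type of the branch, $\tau'$ is its subtree, and $\tau$ is the rest of $\sigma$ cut off at height $d-1$. The \emph{reverse} sort is $(\tau',\overline\eta,\tau)$, where $\overline\eta$ is $\eta$ read backwards.

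In any structure the two halves of an edge have reverse sorts. The number of half-edges of a sort is a linear function of the vector of views. So among our half-edges, too, each sort is as frequent as its reverse. Each sort also occurs an even number of times. We can therefore pair all half-edges so that partners have reverse sorts. Let $\cC$ be a cover of girth at least $3$ of the resulting multigraph.

For $i\leq d-1$, the tree of non-backtracking walks of length at most $i$ that continue beyond a half-edge of sort $(\tau,\eta,\tau')$ is $\tau'$ cut off at height $i$. This follows by induction on $i$: the partner has first component $\tau'$, so the branches at the root of $\tau'$ are truncations of the branches that define the other half-edges of the partner's vertex. Hence every vertex of $\cC$ has its intended view, which proves the claim.

Now $\cC+rk\cB$ has the vector $rn\mathbf a$, so it agrees with $\cA$ on $\Psi$. Likewise $\cC+(rk+rn)\cB$ has the vector $rn(\mathbf a+\mathbf b)$, so it agrees with $\cA+\cB$. These two structures agree with each other by weak stability, applied to a copy $G$ of $\cB$.
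\end{proof}

An \emph{edit} of a labelled tree picks a node with at least $K$ isomorphic branches, and adds or deletes one such branch. The next lemma is the core of the proof.

\begin{lem}\label{lem:edit}
Suppose that $\Psi$ is weakly $k$-stable. Let the view $\sigma$ occur in $\cA$, and let $\sigma'$ be obtained from $\sigma$ by an edit. Then $\sigma'$ occurs as a view in some $\cA'\approx\cA$.
\end{lem}

There are two obstacles. The number $K$ may be far smaller than $k$, and in a finite structure an extra branch has to come from somewhere. We will collect spare edges from many copies of $\cA$ at two elements, and then apply stability to a part that is attached to both.

\begin{proof}
By Lemmas~\ref{lem:cover} and~\ref{lem:support} we may assume that $\cA$ has girth greater than $2d+2$. Then $\sigma$ is the ball of radius $d$ around some element $a$. Let $v$ be the element at which the edit takes place, and let $N$ be the set of all its neighbours. Let $W\subseteq N$ consist of its children in the isomorphic branches, so $|W|\geq K$. Put $\varepsilon=1$ if a branch is added and $\varepsilon=-1$ if one is deleted.

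\smallskip\noindent\emph{Step 1: rewiring.}
Write $b^i$ for the $i$-th copy of an element $b$ in $n\cA$. For a map $\rho:[n]\times N\to[n]$, obtain $\cA_\rho$ from $n\cA$ as follows. For all $i\in[n]$ and $w\in N$, replace the edge between $v^i$ and $w^i$ by an edge of the same binary type between $v^{\rho(i,w)}$ and $w^i$. The \emph{load} of $v^i$ is the vector $L\in\N^N$ in which $L(w)$ is the number of copies of $w$ adjacent to $v^i$.

We show that the load determines the profile. Let $t\subseteq[\ell]$. Evaluate the local subformulas of $\Psi$ in $\cA$ by the usual recursion, with one change: at $v$, the formula $\cP_j$ is declared true exactly when $j\in t$. For $w\in N\cup\{v\}$, let $c_t(w)_j$ be the amount that $y=w$ contributes to the left-hand side of $\cP_j$ at $x=v$ under this evaluation. Then $|c_t(w)_j|<M$. Say that $t$ \emph{fits} $L$ if, for all $j\in[\ell]$,
\begin{equation}\label{eq:fit}
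j\in t\quad\Longleftrightarrow\quad c_t(v)_j+\sum_{w\in N}L(w)\,c_t(w)_j\ \circledast_j\ \delta_j ,
\end{equation}
where $\circledast_j$ and $\delta_j$ come from $\cP_j$. The numbers $c_t(w)_j$ depend only on what $t$ says about the quantifiers nested inside $\cP_j$. By induction on depth, exactly one $t$ fits each $L$.

Suppose that $v^i$ has load $L$ in $\cA_\rho$, and that $t$ is the set of $j$ for which $\cP_j$ holds at $v^i$. Let $w^h$ be a neighbour of $v^i$. By the girth assumption, no path of length at most $d$ that avoids $v$ leads from $w$ to another neighbour of $v$. So the evaluation of formulas at $w^h$ in $\cA_\rho$ is the modified evaluation at $w$ in $\cA$. Hence $t$ is the set that fits $L$.

We also use the following observation.
\begin{enumerate}
\item[$(*)$] Let $\rho,\rho':[n]\times N\to[n]$. Suppose that each $v^i$ has the same profile in $\cA_\rho$ as in $\cA_{\rho'}$, and that $v^{\rho(i,w)}$ and $v^{\rho'(i,w)}$ have the same profile for all $i$ and $w$. Then every element has the same profile in the two structures, so $\cA_\rho\approx\cA_{\rho'}$.
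\end{enumerate}
This follows by induction on depth. An element that is not a copy of $v$ has the same neighbours in both structures, except that one copy of $v$ may be exchanged for another with the same profile.

\smallskip\noindent\emph{Step 2: finding spare edges.}
Let $\mathbf 1\in\N^N$ be the all-one vector, and let $\mathbf e_u$ be the unit vector of $u\in N$. Let $t_0$ be the set that fits $\mathbf 1$. For $u\in W$, let $t_u$ be the set that fits $\mathbf 1+\varepsilon\mathbf e_u$. The pair $(t_u,c_{t_u}(u))$ takes at most $2^\ell(2M+1)^\ell<(3M)^{2\ell}$ values. So it has the same value $(t,c)$ on a set $W'\subseteq W$ with
\[
|W'|\ >\ K/(3M)^{2\ell}\ =\ (3M)^{2\ell(2\ell+1)} .
\]

Write out the conditions ``$t_0$ fits $L$'' and ``$t$ fits $L+\varepsilon\mathbf e_u$'' using~\eqref{eq:fit}. They form a system of $2\ell$ linear constraints in $L$. This system is the same for all $u\in W'$, because $u$ enters only through $c_t(u)=c$. It has the solution $\mathbf 1$, and its constants have absolute value less than $3M$. Corollary~\ref{cor:period} gives a set $N_0\subseteq N$ that is smaller than $W'$.

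Fix $u\in W'\setminus N_0$ and put $N_1=N\setminus N_0$. Let $L_j$ be the vector that is $1$ on $N_0$ and $j$ on $N_1$. Then
\begin{equation}\label{eq:periods}
t_0\text{ fits }L_j\ \text{ for all }j\geq0,
\qquad
t\text{ fits }L_j+\varepsilon\mathbf e_u\ \text{ for all }j\geq1 .
\end{equation}

\smallskip\noindent\emph{Step 3: applying stability.}
Rewire $2k+2$ copies of $\cA$ as follows. Copies $1$ and $2$ keep their edges. The other copies are \emph{donors}, $k$ of each of two kinds. In a donor $i$ of the first kind, $u^i$ is attached to $v^1$, and the elements $w^i$ with $w\in N_1\setminus\{u\}$ are attached to $v^2$. In a donor of the second kind, the roles of $v^1$ and $v^2$ are exchanged. In all donors, the elements $w^i$ with $w\in N_0$ remain attached to $v^i$. Call the result $\cS$.

The copy of $v$ in a donor has load $L_0$, while $v^1$ and $v^2$ have load $L_{k+1}$. By~\eqref{eq:periods}, they all have the profile that $v$ has in $\cA$. By Lemma~\ref{lem:support} and $(*)$,
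\[
\cA\ \approx\ (2k+2)\cA\ \approx\ \cS .
\]

Let $\cS'$ have one more donor of the first kind. The donors of that kind are copies of one set, whose only neighbours outside it are among $v^1$ and $v^2$. So $\cS\approx\cS'$ by weak stability. In $\cS'$, the load of $v^1$ is $L_{k+1}+\mathbf e_u$ and the load of $v^2$ is $L_{k+2}-\mathbf e_u$. Thus one of the two, call it $v^*$, has load $L_j+\varepsilon\mathbf e_u$ for some $j\geq1$.

\smallskip\noindent\emph{Step 4: removing the surplus.}
We have $\cS'\approx2\cS'$ by Lemma~\ref{lem:support}, and $2\cS'$ is again of the form $\cA_\rho$. For each $w\in N_1$, detach $j-1$ copies of $w$ from the first copy of $v^*$ and attach them to the second. Call the result $\cA'$. The two loads become $L_1+\varepsilon\mathbf e_u$ and $L_{2j-1}+\varepsilon\mathbf e_u$, and no other load changes. By~\eqref{eq:periods} and $(*)$, we get $\cA'\approx2\cS'\approx\cA$.

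The first copy of $v^*$ now has load $\mathbf 1+\varepsilon\mathbf e_u$. The path from $v$ to $a$ in $\sigma$ does not pass through $u$. So it lifts to a path from this copy of $v^*$ to a copy $a'$ of $a$. By the girth assumption, no other copy of $v$ lies within distance $d$ of $a'$. Hence the view of $a'$ is $\sigma$ with the branch of $u$ doubled or deleted, which is $\sigma'$.
\end{proof}

For elements $a$ and $b$, possibly of different structures, write $a\sim_ib$ if they satisfy the same counting formulas of depth at most $i$ with thresholds at most $K+1$. There are finitely many such formulas up to equivalence. So $\sim_i$ has finitely many classes, and each is defined by one such formula.

\begin{lem}\label{lem:similar}
If $a\sim_db$, then a finite sequence of edits turns the view of $a$ into the view of $b$.
\end{lem}

\begin{proof}
Let $T_i(a,p)$ be the tree of non-backtracking walks of length at most $i$ from $a$ whose first step does not go to $p$. Here $p$ is a neighbour of $a$, or is absent. Suppose that $a\sim_ib$. Suppose also that $p$ and $q$ are both absent, or that $p\sim_iq$ and the pairs $(a,p)$ and $(b,q)$ have the same binary type. We show by induction on $i$ that $T_i(a,p)$ can be edited into $T_i(b,q)$. The case $i=0$ is trivial.

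For $i\geq1$, group the neighbours of $a$, and those of $b$, by binary type and $\sim_{i-1}$-class. Corresponding groups have equal sizes, or both have size at least $K+1$. After we discard $p$ and $q$, they have equal sizes or both have size at least $K$. The induction hypothesis applies to any two members of the same or of corresponding groups, with $a$ or $b$ as the excluded neighbour.

If the sizes are equal, match the branches and edit each into its partner. Otherwise, edit all the branches of the group at $a$ into one fixed branch of the group at $b$. Then add or delete copies until the number is right. Finally edit each copy into the branch it should be.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (1) implies (2), (2) implies (3) and (4), and (6) implies (5).

\smallskip\noindent\textbf{(1) implies (6).}
By induction on counting formulas with thresholds at most $K+1$, such a formula has the same value at all copies of an element in all the structures $\cA[G,n]$ with $n\geq K+1$. Indeed, each count has the form $\alpha+n\beta$, where $\alpha,\beta\in\N$ do not depend on $n$.

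\smallskip\noindent\textbf{(4) implies (5).}
Duplicator wins the $k$-pebble game on $\cA[G,k]$ and $\cA[G,k+1]$ by maintaining a matching between the copies of $G$ that carry pebbles. So the two structures satisfy the same infinitary sentences with $k$ variables.

\smallskip\noindent\textbf{(3) implies (5).}
We use two standard facts; see for example~\cite{EGT16}. Equivalence with respect to $\MSO$ sentences of quantifier rank $q$ is compatible with disjoint union. Also, for each $q$ and each vocabulary there is a $k$ such that $k\cC$ and $(k+1)\cC$ are equivalent in this sense for all $\cC$.

Mark the at most two outside neighbours of $G$ by new unary predicates. Record their edges to $G$ by further unary predicates on $G$, and delete these edges. Then $\cA[G,n]$ is obtained by fixed quantifier-free definitions from the disjoint union of the part outside $G$ and $n$ copies of $G$. The extended vocabulary does not depend on $\cA$ or $G$. So the two facts give (5).

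\smallskip\noindent\textbf{(5) implies (1).}
Suppose that the same $\sim_d$-classes occur in $\cA$ and in $\cB$. For each element $b$ of $\cB$, choose $a$ in $\cA$ with $a\sim_db$. Apply Lemma~\ref{lem:edit} along the sequence of edits from Lemma~\ref{lem:similar}. This gives a structure $\cA_b\approx\cA$ in which the view of $b$ occurs.

Let $\cA^*$ be the disjoint union of all the $\cA_b$. Then $\cA^*\approx|B|\cA\approx\cA$. Every view of $\cB$ occurs in $\cA^*$, so Lemma~\ref{lem:support} gives
\[
\cA\ \approx\ \cA^*\ \approx\ \cA^*+\cB\ \approx\ \cA+\cB .
\]
By symmetry, $\cB\approx\cA+\cB$. So $\cA$ and $\cB$ agree on $\Psi$.

For a set $I$ of $\sim_d$-classes, let $\chi_I$ be the $\GC$ sentence saying that exactly the classes in $I$ occur. We have shown that $\Psi$ is equivalent to the disjunction of those $\chi_I$ for which $\Psi\wedge\chi_I$ has a finite model. This disjunction has the form required in (1).
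\end{proof}

\subsection{The algorithm}\label{sec:algo}

Condition (6) can be expressed in the logic itself. Regard $G$ as a new unary predicate. For $n\geq1$, define a translation $\varphi\mapsto\varphi^{(n)}$ that keeps atoms and connectives and replaces counting terms as follows:
\begin{align*}
\#_y^r[\varphi]\ &\mapsto\ \#_y^r[\varphi^{(n)}]+(n-1)\cdot\#_y^r[\varphi^{(n)}\wedge\neg G(x)\wedge G(y)],\\
\#_x[\theta]\ &\mapsto\ \#_x[\theta^{(n)}]+(n-1)\cdot\#_x[\theta^{(n)}\wedge G(x)].
\end{align*}
In $\cA[G,n]$, an element outside $G$ sees each of its neighbours in $G$ exactly $n$ times. In all other cases a neighbour is seen once. By induction, $\theta^{(n)}$ holds at an element of $(\cA,G)$ if and only if $\theta$ holds at its copies in $\cA[G,n]$. Hence
\[
(\cA,G)\models\Psi^{(n)}\quad\Longleftrightarrow\quad\cA[G,n]\models\Psi .
\]

\begin{algo}\label{alg}
The input is a $\GPp$ sentence $\Psi$.
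\begin{enumerate}
\item Compute $K$ in binary.
\item Form the sentence $\Delta:=\neg\big(\Psi^{(K+1)}\leftrightarrow\Psi^{(K+2)}\big)$.
\item Accept if and only if $\Delta$ has no finite model.
\end{enumerate}
\end{algo}

The algorithm accepts exactly the $(K+1)$-stable sentences. By Theorem~\ref{thm:char}, these are the first-order definable ones.

\subsection{The complexity analysis}\label{sec:complexity}

\begin{lem}\label{lem:upper}
Algorithm~\ref{alg} can be implemented in exponential time.
\end{lem}

\begin{proof}
The translation duplicates subformulas, so we name them. For $j\in[\ell]$ and $n\in\{K+1,K+2\}$, take a new unary predicate $Q_{j,n}$ and add the conjunct $\forall x\,(Q_{j,n}(x)\leftrightarrow\cP_j^{(n)}(x))$. Use $Q_{j,n}$ for all other occurrences of $\cP_j^{(n)}$, including those inside the other definitions. The result has a finite model if and only if $\Delta$ has one. It has polynomial size, since $K$ has polynomially many bits. Now apply Lemma~\ref{lem:sat}.
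\end{proof}

\begin{lem}\label{lem:lower}
First-order definability of $\GP$ sentences is $\EXP$-hard.
\end{lem}

\begin{proof}
It is $\EXP$-hard to decide whether a $\GP$ sentence $\forall x\,\theta(x)$ has a finite model. This holds already for $\mathcal{ALC}$ terminologies, which have the finite model property~\cite{BHLS17}. Take a new binary predicate $S$ and let
\[
\Psi\ :=\ \forall x\,\theta(x)\ \wedge\ \exists x\,\big(\#_y^{S(x,y)}[\top]\equiv_21\big).
\]
If $\forall x\,\theta$ has no finite model, then $\Psi$ is equivalent to a first-order contradiction. Otherwise, let $\cA$ consist of two copies of a finite model, with a single $S$-edge from the first copy to the second. Let $G$ be the second copy. Then $\cA[G,n]\models\Psi$ if and only if $n$ is odd. So $\Psi$ is not first-order definable, by Theorem~\ref{thm:char}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Theorem~\ref{thm:char} with Lemmas~\ref{lem:upper} and~\ref{lem:lower}. The disjunction of the sentences $\chi_I$ in the proof of Theorem~\ref{thm:char} is computable by Lemma~\ref{lem:sat}.
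\end{proof}

\begin{rem}
The algorithm also handles local formulas $\theta(x)$. For a new unary predicate $U$, the formula $\theta$ is first-order definable if and only if the sentence $\exists x\,(U(x)\wedge\theta(x))$ is. For the converse direction, interpret $U$ as the singleton of the free variable.
\end{rem}

\subsection{Comparison with the approach by bisimulation}\label{sec:comparison}

Otto's method~\cite{Ott04,Ott19} starts from a first-order sentence, passes to covers of large girth and applies the locality of $\FO$. Our sentences are invariant under covers, so this method is the natural route to the bare statement that $\FO$ collapses to $\GC$ here. The depth and thresholds that it yields depend on the unknown first-order sentence. So it allows us to search for a definition, but not to stop the search. It also does not apply to $\MSO$ or $\Linf$, which are not local.

We borrow the covers from that method. Lemmas~\ref{lem:support} and~\ref{lem:edit} replace locality, and they make the bounds independent of the defining sentence.

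\section{Adding one constant}\label{sec:constant}

We now prove Theorem~\ref{thm:constant}. We may assume that $k\geq2$. The idea is that $\Ck$ cannot count large classes of elements with identical neighbourhoods. We build a set system in which LP quantifiers can identify all these classes, whatever their sizes.

A \emph{set system} $H$ consists of a finite set $X$ of \emph{points} and a set of subsets of $X$, called \emph{blocks}. Put $m=|X|$. The \emph{degree} of a point is the number of blocks that contain it.

\begin{lem}\label{lem:system}
There is a set system with at least $k$ points, at least two blocks and the following properties.
\begin{enumerate}
\item[(H1)] Any $j\leq k$ distinct blocks divide $X$ into $2^j$ cells of size $m/2^j$.
\item[(H2)] For every set $Y$ of at most $k$ points and every $Y'\subseteq Y$, at least $k+1$ blocks $B$ satisfy $B\cap Y=Y'$.
\item[(H3)] There is a set $Z\subseteq X$ such that any two blocks differ on $Z$, and each point of $Z$ has a degree that no other point has.
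\end{enumerate}
\end{lem}

\begin{proof}
Let $F$ be a field with $q$ elements, where $q$ is a large power of $2$. Let $X$ be the set of polynomials over $F$ of degree less than $k$. Put $s=\lfloor q^{1/4}\rfloor$, fix distinct $a_1,\ldots,a_s\in F$, and let $p_i=\frac14+\frac{i}{8s}$.

For each $g\in F$, independently, choose a set $S_g\subseteq F$ as follows. Include each $a_i$ independently with probability $p_i$. Then fill the set up to size $q/2$ with a uniformly random subset of $F\setminus\{a_1,\ldots,a_s\}$. The blocks are the sets $B_g=\{f\in X: f(g)\in S_g\}$.

The values of a uniformly random $f\in X$ at $j\leq k$ distinct arguments are uniformly distributed on $F^j$. So the $q$ blocks are distinct and (H1) always holds. We show that (H2) and (H3) hold with probability tending to $1$ as $q$ grows.

For (H2), fix $Y$ and $Y'$. For all but at most $k^3$ arguments $g$, the polynomials in $Y$ take distinct values at $g$. For such a $g$, reveal one at a time whether these values lie in $S_g$, starting with those among the $a_i$. Each outcome has conditional probability at least $1/4$ when $q$ is large. So $B_g\cap Y=Y'$ with probability at least $4^{-k}$, independently for different $g$. By Hoeffding's inequality, (H2) fails for this pair with probability $e^{-\Omega(q)}$. The number of pairs is polynomial in $q$.

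For (H3), let $Z$ consist of the constant polynomials $a_1,\ldots,a_s$. Two given blocks agree on $Z$ with probability at most $(5/8)^s$, and there are fewer than $q^2$ pairs of blocks.

The degree of a point is a sum of $q$ independent indicators. By Hoeffding's inequality, all degrees are within $q^{2/3}$ of their means, except with probability at most $2q^ke^{-2q^{1/3}}$. The means for the points of $Z$ are the numbers $p_iq$. They are at most $3q/8$, and they are at least $q^{3/4}/8$ apart. Any other polynomial takes a value among the $a_i$ at most $ks$ times. Each remaining value lies in $S_g$ with probability $(q/2-\sum_ip_i)/(q-s)\geq1/2$. So the mean for such a polynomial is at least $(q-ks)/2$. For large $q$ this gives (H3).
\end{proof}

Fix such a system $H$. A \emph{weighting} $\omega$ assigns a positive integer to each block. The structure $H_\omega$ consists of an element $c$, the points, and $\omega(B)$ \emph{copies} of each block $B$. The predicate $C$ holds only at $c$. We have $R(c,x)$ for each point $x$. For a point $x$ and a copy $y$ of $B$, we have $R(x,y)$ if $x\in B$ and $R(y,x)$ otherwise. There are no other edges.

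Let $\cK$ be the class of structures isomorphic to some $H_\omega$. It is first-order definable. The sentence names $c$ and the $m$ points by existentially quantified variables and says that the edges have the form above. It also says that the sets of $R$-predecessors of the remaining elements are exactly the blocks.

Consider a partition $X_1,\ldots,X_s$ of $X$. The \emph{trace} of a block $B$, and of its copies, is the vector $(|B\cap X_1|,\ldots,|B\cap X_s|)$. The partition is \emph{equitable} for $\omega$ if any two points in the same part have equally many $R$-successors of each trace in $H_\omega$.

\begin{lem}\label{lem:rigid}
For every weighting $\omega$, every equitable partition consists of singletons.
\end{lem}

\begin{proof}
Let $\mathbf v_B\in\mathbb R^X$ be $1$ on $B$ and $-1$ outside $B$. By (H1), these vectors are pairwise orthogonal, and they have squared length $m$. Let $\pi$ be the orthogonal projection that averages a vector over each part.

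Let $\mathcal F$ be the set of all blocks with one given trace, and suppose it is non-empty. Then $\pi\mathbf v_B$ is the same vector $\mathbf z$ for all $B\in\mathcal F$. Put $\mathbf u=\sum_{B\in\mathcal F}\omega(B)\mathbf v_B$ and $\Omega=\sum_{B\in\mathcal F}\omega(B)$. Since the partition is equitable, $\mathbf u$ is constant on each part. So $\mathbf u=\pi\mathbf u=\Omega\mathbf z$. For each $B\in\mathcal F$ we obtain
\[
m\,\omega(B)\ =\ \langle\mathbf u,\mathbf v_B\rangle\ =\ \Omega\,\langle\mathbf z,\mathbf v_B\rangle\ =\ \Omega\,\|\mathbf z\|^2 .
\]
Thus $\omega$ is constant on $\mathcal F$. It follows that two points in the same part lie in equally many blocks of $\mathcal F$.

Summing over all traces, we see that two points in the same part have the same degree. By (H3), each point of $Z$ forms a part on its own, and therefore distinct blocks have distinct traces. So two points in the same part lie in the same blocks. By (H2), they are equal.
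\end{proof}

\begin{lem}\label{lem:define}
There is a $\GP$ sentence $\Phi$ such that $\cK$ is the class of models of $\Phi$ in which $C$ is a singleton.
\end{lem}

\begin{proof}
Local formulas define the points, as the $R$-successors of $c$, and the copies, as the remaining elements other than $c$.

Fix $\omega$. Suppose that local formulas $\alpha_1,\ldots,\alpha_s$ define a partition $X_1,\ldots,X_s$ of the points in $H_\omega$. For each $\mathbf n=(n_1,\ldots,n_s)\in\{0,\ldots,m\}^s$, a local formula $\beta_{\mathbf n}(y)$ says that $y$ is a copy with exactly $n_i$ predecessors satisfying $\alpha_i$, for each $i$. It defines the set $Y_{\mathbf n}$ of copies with trace $\mathbf n$. By double counting, the points of $X_i$ have on average $n_i|Y_{\mathbf n}|/|X_i|$ successors in $Y_{\mathbf n}$. Each element of $Y_{\mathbf n}$ is either a successor or a predecessor of a given point. So the points of $X_i$ that are above this average are defined by the local formula
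\begin{equation}\label{eq:split}
\alpha_i(x)\ \wedge\ \Big((|X_i|-n_i)\cdot\#_y^{R(x,y)}[\beta_{\mathbf n}(y)]\ -\ n_i\cdot\#_y^{R(y,x)}[\beta_{\mathbf n}(y)]\ >\ 0\Big).
\end{equation}
If the partition is not equitable, then one of these formulas splits a part into two non-empty parts.

Start with the partition that has one part. By Lemma~\ref{lem:rigid}, after $m-1$ splits we have a tuple $\bar\alpha=(\alpha_f)_{f\in X}$ of local formulas in which $\alpha_f$ defines $\{f\}$ in $H_\omega$. Each split is specified by at most $m+2$ numbers between $0$ and $m$. Hence only finitely many tuples $\bar\alpha$ arise as $\omega$ ranges over all weightings.

For each of these tuples, let $\Phi_{\bar\alpha}$ be a $\GP$ sentence saying the following.
\begin{itemize}
\item The relation $R$ is asymmetric. Every edge leads from $c$ to a point, or joins a point and a copy. Every copy has exactly $m$ neighbours.
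\item Every point satisfies exactly one $\alpha_f$. For each $f$, exactly one successor of $c$ satisfies $\alpha_f$.
\item Every copy satisfies $\gamma_B$ for some block $B$, and every $\gamma_B$ is satisfied by some copy. Here $\gamma_B(y)$ says, for each $f\in X$, that $y$ has a predecessor satisfying $\alpha_f$ if and only if $f\in B$.
\end{itemize}
Any model of $\Phi_{\bar\alpha}$ in which $C$ is a singleton belongs to $\cK$. Each $H_\omega$ satisfies the sentence for its own tuple. Let $\Phi$ be the disjunction of the finitely many $\Phi_{\bar\alpha}$.
\end{proof}

\begin{lem}\label{lem:notck}
The class $\cK$ is not definable in $\Ck$.
\end{lem}

\begin{proof}
Consider a $\Ck$ sentence whose counting quantifiers are $\exists^{\geq j}$ with $j\leq h$. Let $\cA=H_\omega$, where all weights equal $h$. Obtain $\cB$ from $\cA$ by deleting all copies of one block. Then $\cA\in\cK$ and $\cB\notin\cK$.

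Say that a tuple in $\cA$ \emph{matches} a tuple in $\cB$ if the map between them is a partial isomorphism that preserves being a point, being a copy, and being copies of the same block. We show by induction that matching tuples of length at most $k$ satisfy the same $\Ck$ formulas with thresholds at most $h$.

For the quantifier step, take matching tuples of length less than $k$. Classify the elements of both structures so that elements of corresponding classes extend the tuples to matching tuples. It suffices to show that corresponding classes have equal sizes or both have size at least $h$. This is clear for $c$ and for the elements of the tuples. There are three other cases.
\begin{itemize}
\item A new point is classified by its membership in the $j<k$ blocks represented in the tuple. By (H1), the class has size $m/2^j$ minus the number of points of the tuple in that cell. This is the same on both sides.
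\item The new copies of a represented block are equally many on both sides.
\item A copy of a block that is not represented is classified by which points of the tuple the block contains. By (H2), at least $k+1$ blocks are of each such kind. At most $k-1$ of them are represented and at most one was deleted. So the class has at least $h$ elements on both sides.
\end{itemize}
Hence $\cA$ and $\cB$ agree on the sentence.
\end{proof}

Theorem~\ref{thm:constant} follows from Lemmas~\ref{lem:define} and~\ref{lem:notck}.

\section{Graph neural networks}\label{sec:gnn}

We consider finite simple undirected graphs with coloured vertices. A \emph{network} starts from feature vectors $\xi(v)$ that encode the colours by unit vectors. It then applies a fixed sequence of layers of the form
\[
\xi'(v)\ =\ \mathrm{tr}\Big(W_1\,\xi(v)+W_2\sum_{u\text{ adjacent to }v}\xi(u)+W_3\sum_u\xi(u)+\mathbf b\Big).
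\]
The matrices and the vector $\mathbf b$ are rational. The truncated ReLU $\mathrm{tr}(z)=\min(\max(z,0),1)$ is applied to each coordinate. The term with $W_3$ is the \emph{readout}. A \emph{mean classifier} is a network with $W_3=0$ in all layers, which accepts a graph if a given rational affine function of the mean of the final feature vectors is non-negative.

\begin{cor}\label{cor:gnn}
\leavevmode
\begin{enumerate}
\item It is decidable whether the class of graphs accepted by a mean classifier is first-order definable. If it is, then a $\GC$ definition can be computed.
\item For every $k$ there is a network on two-coloured graphs, with the same integer parameters in all layers, that computes at every vertex the truth value of a first-order sentence not definable in $\Ck$.
\end{enumerate}
\end{cor}

\begin{proof}
We use the translations between networks and formulas from~\cite{BKM20,BLMT24}.

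(1) After each layer, the features are rationals in $[0,1]$ with a computable common denominator. So they range over a computable finite set. By induction on the layers, ``$\xi(x)=\mathbf z$'' is expressed by a computable local formula $\theta_{\mathbf z}(x)$, since the sum over the neighbours is a linear combination of counting terms. If $f$ is the affine function, then the graph is accepted if and only if $\sum_{\mathbf z}f(\mathbf z)\cdot\#_x[\theta_{\mathbf z}]\geq0$. After clearing denominators, this is a proportion constraint. Conjoin it with the $\GC$ sentence that describes coloured simple graphs, and apply Theorem~\ref{thm:main}.

(2) Represent $H_\omega$ by a bipartite graph, with one colour for points and one for copies. The element $c$ is omitted, and a point is adjacent to the copies of the blocks that contain it. The class of these graphs is first-order definable, and the proof of Lemma~\ref{lem:notck} applies to it unchanged.

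The proof of Lemma~\ref{lem:define} needs three changes. The first item now says that every edge joins a point and a copy. Counts of successors of $c$ become global counts of points. In~\eqref{eq:split}, the number of predecessors in $Y_{\mathbf n}$ becomes $|Y_{\mathbf n}|$ minus the number of neighbours in $Y_{\mathbf n}$. So the class is defined by a formula built from colours, $\neg$, $\wedge$ and inequalities $e\geq\delta$, where $e$ is an integer combination of neighbour counts and global counts of subformulas.

Give each subformula a coordinate. Copy the colours from layer to layer, and compute the three operations by $\mathrm{tr}(1-z)$, $\mathrm{tr}(z+z'-1)$ and $\mathrm{tr}(e-\delta+1)$. When this one layer is repeated, the coordinate of a subformula of height $i$ is correct from layer $i$ on.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Over finite structures, deciding whether a $\GPp$ sentence is first-order definable has the same complexity as deciding whether it has a model. The definable sentences are those that cannot count identical parts of a structure, and two variables with guarded counting suffice to define them. With one constant, no fixed number of variables suffices.

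We do not know whether first-order definability remains decidable with constants, or with arbitrary global cardinality constraints. For each fixed $k$, the translation of Section~\ref{sec:algo} and the result of~\cite{BLPT26} still decide $k$-stability. What is missing is a bound on $k$, and a proof that stability implies definability. We also leave open the separation problem, which asks whether the finite models of two $\GP$ sentences can be separated by a first-order sentence.

\end{document}
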